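# ILL-POSED PROBLEMS WHICH CANNOT BE REPAIRED LOCALLY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On a complete metric space, the hypotheses of the Deville–Revalski porosity theorem allow a minimization problem to be made well-posed by a perturbation of small norm and small support. We prove that, on an infinite-dimensional Banach space, a perturbation space with this property contains $\ell_1^n$ uniformly, provided that its members are Gâteaux differentiable or locally Lipschitz, or that it is stable under translations. In particular, such a space is never Hilbert or uniformly convex. Examples show that it can be reflexive, and that the proviso cannot be omitted.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ be a complete metric space. Call $f:X\to\mathbf R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous, bounded from below and finite somewhere. We write $(X,f)$ for the problem of minimizing $f$ on $X$. It is *well-posed* if $f$ has a minimizer to which all minimizing sequences converge. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$, and $\operatorname{supp}g:=\{x:g(x)\ne0\}$. A *bump* is a non-zero function with bounded support.

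By a *perturbation space* on $X$ we mean a real Banach space $Y$ of bounded continuous functions such that

(a) $\|g\|_\infty\le\|g\|_Y$ for all $g\in Y$.

Deville and Revalski introduced the following condition of uniformity:

(b) there are constants $M_n$ such that, for all $n\ge1$ and $x\in X$, some $h\in Y$ satisfies $0\le h\le1$, $h(x)=1$, $\operatorname{diam}(\operatorname{supp}h)<1/n$ and $\|h\|_Y\le M_n$.

**Theorem 1.1** ([DR], Theorem 2.4, metric case). *If a perturbation space $Y$ satisfies* (b) *and $f$ is admissible, then the set of those $g\in Y$ for which $(X,f+g)$ is not well-posed is $\sigma$-porous. In particular, its complement is dense.*

Condition (b) also allows the problem to be repaired without changing $f$ outside a small set.

**Definition 1.2.** A perturbation space $Y$ is *localizing* if, for every admissible $f$ and every $\varepsilon>0$, there is $g\in Y$ such that $\|g\|_Y<\varepsilon$, $\operatorname{diam}(\operatorname{supp}g)<\varepsilon$ and $(X,f+g)$ is well-posed.

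We check in Proposition 2.1 that (b) implies this property.

The concrete spaces to which Theorem 1.1 is applied in [DR] all carry supremum norms, but the theorem does not ask for this. On $\mathbf R^N$ it applies to Sobolev spaces, which are Hilbert spaces. Moreover, a related porosity theorem in best approximation [DBMP] is set in uniformly convex spaces. This suggests the following question, which to our knowledge has not been considered: *can the perturbation space be Hilbert, or at least uniformly convex, when $X$ is an infinite-dimensional Banach space?*

Recall that a Banach space *contains $\ell_1^n$ uniformly* if, for all $n$ and $\varepsilon>0$, it has a subspace $(1+\varepsilon)$-isomorphic to $\ell_1^n$. Otherwise it is called *B-convex*. Every space with an equivalent uniformly convex or uniformly smooth norm is B-convex.

Our answer consists of four statements. The first covers the settings of the Ekeland principle and of smooth variational principles.

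**Proposition 1.3.** *Let $Y$ be a perturbation space on an infinite-dimensional Banach space, each member of which is Gâteaux differentiable or locally Lipschitz. If $Y$ is localizing, and in particular if it satisfies* (b), *then $Y$ contains $\ell_1^n$ uniformly.*

More precisely, if $Y$ is B-convex we construct one bounded Hölder function $f$ such that no perturbation of small norm and small support produces even a minimizer.

The second statement concerns the axioms of Deville, Godefroy and Zizler [DGZ]. A perturbation space on a Banach space will be called a *DGZ space* if translations act on it isometrically, it is stable under the dilations $g\mapsto g(\lambda\,\cdot)$, $\lambda>0$, and it contains a bump. No regularity beyond continuity is assumed here.

**Proposition 1.4.** *A Banach space $X$ carries a B-convex DGZ space if and only if $\dim X<\infty$.*

In finite dimensions the obstruction appears in the size of the constants.

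**Proposition 1.5.** *There are absolute constants $c,C>0$ with the following property. If a Hilbert perturbation space $Y$ on the Euclidean space $\mathbf R^N$ satisfies* (b), *and $\operatorname{Lip}(g)\le\|g\|_Y$ for all $g\in Y$, then $M_1\ge c\sqrt N$. For every $N$ there is such a space with $M_1\le C\sqrt N$ which is also a DGZ space.*

For comparison, the bounded Lipschitz functions, normed by $\max\{\|g\|_\infty,\operatorname{Lip}(g)\}$, admit $M_1=3$ in every dimension. The last statement marks the limits of Propositions 1.3 and 1.4.

**Proposition 1.6.** (1) *Every complete metric space carries a Hilbert perturbation space satisfying* (b).

(2) *Every infinite-dimensional Hilbert space carries two DGZ spaces of Lipschitz $C^1$ functions satisfying* (b), *one reflexive and the other isometric to some $\ell_1(\Gamma)$.*

Thus some regularity or invariance must be assumed, and $Y$ need not contain $\ell_1$ itself. Also, $\ell_1(\Gamma)$ is finitely representable in every space which is not B-convex. Hence the B-convex spaces form the largest class, closed under finite representability, that Propositions 1.3 and 1.4 could exclude.

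The closest earlier results known to us depend on positivity. By Schoenberg's theorem [S], a continuous radial positive definite function on $\ell_2$ is a mixture of Gaussians, so it is not a bump. Zahradník [Z] showed that an infinite-dimensional normed space has no partition of unity, with supports of uniformly bounded diameter, which is uniformly continuous as a map into $\ell_1(\Gamma)$. Nowak [N] proved a discrete counterpart for Hamming cubes. We assume neither symmetry nor positivity, and $Y$ need not be Hilbert.

Embedding theory gives restrictions for particular spaces $X$. For example, (b) and Lemma 2.2(1) below yield a uniform embedding of a ball of $X$ into $Y^*$. By Kalton's theorem [K], this rules out a reflexive $Y$ when $X=c_0$. Such an embedding is no obstacle when $X$ and $Y$ are both Hilbert.

Our main tool is Pisier's theorem on holomorphic semigroups [P]. The technique of combining it with harmonic measure estimates on the discrete cube is known from work on heat smoothing; see [MN] and also [EI]. The general theorem is proved in Section 2, and the examples are given in Section 3.

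## 2. MAIN RESULT

We begin with the local form of Theorem 1.1.

**Proposition 2.1.** *A perturbation space satisfying* (b) *is localizing.*

*Proof.* Given $f$ and $\varepsilon$, choose $n$ with $4/n<\varepsilon$ and $\beta>0$ with $\beta(M_n+1)<\varepsilon$. Take $x$ with $f(x)<\inf f+\beta/4$, and let $h$ be given by (b) for $x$ and $n$.

Put $C:=\overline B(x,1/n)$, and let $Y_0$ be the closed subspace of functions in $Y$ vanishing outside $\overline B(x,2/n)$. It contains the functions given by (b) for all points of $C$ and all indices $m\ge n$. Hence the restrictions of its members to $C$, with the quotient norm, satisfy (a) and (b) on $C$. By Theorem 1.1, there is $g'\in Y_0$ with $\|g'\|_Y<\beta/4$ such that $(C,f-\beta h+g')$ is well-posed.

Let $g:=g'-\beta h$. Its norm and the diameter of its support are less than $\varepsilon$. We have $f+g\ge\inf f-\beta/4$ outside $C$, whereas $(f+g)(x)<\inf f-\beta/2$. Thus every minimizing sequence eventually lies in $C$, and $(X,f+g)$ is well-posed. $\square$

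For the rest of this section $X$ is a Banach space and $Y$ is a perturbation space on it. Let $\delta_x\in Y^*$ be evaluation at $x$, so that $\|\delta_x\|\le1$. Let $Z\subset Y^*$ be the closed linear span of these evaluations. Each $g\in Y$ acts on $Z$ with norm $\|g\|_{Z^*}\le\|g\|_Y$.

We say that $g$ is *Hölder along rays* if for all $x,v\in X$ there is $\alpha>0$ such that $g(x+tv)-g(x)=O(t^\alpha)$ as $t\downarrow0$. Gâteaux differentiable functions and locally Lipschitz functions have this property.

**Lemma 2.2.** (1) *If every member of $Y$ is Hölder along rays, then there are a ball $B$ and constants $L>0$, $\alpha\in(0,1]$ such that*
$$\|\delta_x-\delta_y\|\le L\|x-y\|^\alpha\qquad(x,y\in B).\tag{2.1}$$

(2) *If $\tau_ug:=g(\cdot+u)$ belongs to $Y$ for all $g\in Y$ and $u\in X$, then, for each $g\in Y$, the function $u\mapsto\|\tau_ug\|_{Z^*}$ is bounded on bounded sets.*

*Proof.* (1) Fix $x,v$. The closed convex symmetric sets
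$$\{g\in Y:|g(x+tv)-g(x)|\le mt^{1/m}\text{ for all }t\in[0,1]\},\qquad m\ge1,$$
cover $Y$, so one of them is a neighborhood of zero. It follows that the sets
$$A_m:=\{(x,v):\|\delta_{x+tv}-\delta_x\|\le mt^{1/m}\text{ for all }t\in[0,1]\}$$
cover $X\times X$. They are closed, because the members of $Y$ are continuous. By Baire's theorem, some $A_m$ contains a product $B(x_0,r)\times\overline B(v_0,r)$.

For distinct $x,y$ put $t:=\|y-x\|/r$ and $z:=x-tv_0$. If $x,y$ lie in a sufficiently small ball about $x_0$, then $t\le1$ and $z\in B(x_0,r)$. Since $x=z+tv_0$ and $y=z+t\big(v_0+(y-x)/t\big)$, we obtain $\|\delta_x-\delta_y\|\le2mt^{1/m}$.

(2) By the closed graph theorem, $\tau_u$ is bounded on $Y$. Its adjoint maps $\delta_x$ to $\delta_{x+u}$, and so preserves $Z$. Let $\nu(u)$ be the norm of this adjoint on $Z$. It is the supremum of $\mu(\tau_ug)$ over $\|g\|_Y\le1$ and over finite combinations $\mu$ of evaluations with $\|\mu\|\le1$. Thus $\nu$ is finite and lower semicontinuous, hence bounded on some ball. As $\nu(u+v)\le\nu(u)\nu(v)$, it is bounded near zero, and then on all bounded sets. Finally, $\|\tau_ug\|_{Z^*}\le\nu(u)\|g\|_Y$. $\square$

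Give $\Omega_N:=\{-1,1\}^N$ the uniform probability. For $z\in\mathbf C$, let $T_z$ be the operator which multiplies each Walsh function $\prod_{i\in I}\xi_i$ by $e^{-z|I|}$. It acts also on vector-valued functions $D$. For real $t\ge0$,
$$(T_tD)(\xi)=\mathbf E\,D(\eta),$$
where $\eta$ is obtained from $\xi$ by changing each sign independently with probability $(1-e^{-t})/2$. Put $S_\theta:=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}$.

**Theorem 2.3** ([P]; see also [MN], Section 5). *Let $Z$ be a B-convex space and $Z_{\mathbf C}$ its complexification. There are $\theta\in(0,\pi/2]$ and $K\ge1$ such that $T_z$ has norm at most $K$ on $L_2(\Omega_N;Z_{\mathbf C})$ for all $N$ and all $z\in S_\theta$.*

For a Hilbert space, Parseval's identity gives $\theta=\pi/2$ and $K=1$. B-convexity passes to duals [G] and to subspaces. So the theorem applies to our space $Z$ whenever $Y$ is B-convex. In that case we fix $\theta$ and $K$, and put $\sigma:=\pi/(2\theta)\ge1$.

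**Lemma 2.4.** *Let $G$ be entire, with $|G|\le A$ on $S_\theta$ and $|G|\le a$ on $[1,\infty)$. Then, for $0<s<1$,*
$$|G(s)|\le A^{1-\omega}a^{\omega},\qquad\text{where }\ \omega:=\tfrac2\pi\arcsin(s^\sigma)\in\big[\tfrac2\pi s^\sigma,\ s\big].$$

*Proof.* The map $\zeta\mapsto(\sin\zeta)^{1/\sigma}$ is continuous on the strip $0\le\operatorname{Re}\zeta\le\pi/2$ and holomorphic inside. It sends the strip into $S_\theta$, the right boundary line into $[1,\infty)$, and $\arcsin(s^\sigma)$ to $s$. Compose $G$ with this map and apply the three lines theorem. $\square$

We now place a cube in $X$. Suppose that $Y$ is B-convex and that $e_1,\dots,e_N\in X$ satisfy
$$\Big(\sum a_i^2\Big)^{1/2}\le\Big\|\sum a_ie_i\Big\|\le2\Big(\sum a_i^2\Big)^{1/2}\qquad(a\in\mathbf R^N).\tag{2.2}$$
If $\dim X=\infty$, such vectors exist for every $N$ by Dvoretzky's theorem [D]. Given $x_0\in X$ and $R>0$, put
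$$x_\xi:=x_0+RN^{-1/2}\sum\xi_ie_i\in\overline B(x_0,2R),\qquad\xi\in\Omega_N.$$
If $d=d(\xi,\eta)$ is the proportion of coordinates in which $\xi$ and $\eta$ differ, then
$$2R\sqrt d\le\|x_\xi-x_\eta\|\le4R\sqrt d.\tag{2.3}$$

Suppose that for each $\xi$ we are given $h_\xi\in Y$ vanishing outside $B(x_\xi,R)$. Set $D(\xi):=\delta_{x_\xi}$ and define the entire function
$$F(z):=\mathbf E_\xi\,\langle h_\xi,(T_zD)(\xi)\rangle.\tag{2.4}$$
For $t\ge0$, and $\eta$ obtained from $\xi$ as above, we have $F(t)=\mathbf E\,h_\xi(x_\eta)$ and $\mathbf E\,d\le t/2$.

By (2.3), $h_\xi(x_\eta)=0$ whenever $d\ge1/4$. For $t\ge1$ we have $\mathbf E\,d>0.316$, so Hoeffding's inequality gives $\mathbf P(d<1/4)\le e^{-2N(0.066)^2}\le e^{-N/120}$. Therefore
$$|F(t)|\le e^{-N/120}\max_{\xi,\eta}|h_\xi(x_\eta)|\qquad(t\ge1).\tag{2.5}$$

**Lemma 2.5.** *Let $Y$ be B-convex. Assume* (2.2), *and assume* (2.1) *on $\overline B(x_0,2R)$. Suppose that for every $x$ in this ball there is $h\in Y$, vanishing outside $B(x,R)$, with $h(x)=1$ and $\|h\|_Y\le M$. Then*
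$$MLR^\alpha\ge c\,N^{\alpha\theta/\pi},$$
*where $c>0$ depends only on $\alpha$, $\theta$ and $K$.*

*Proof.* Choose such a function $h_\xi$ for each $x_\xi$. Then $F(0)=1$. Put $\Lambda:=ML(4R)^\alpha$. Since $h_\xi(x_{-\xi})=0$, (2.1) and (2.3) give $|h_\xi(x_\eta)|\le\Lambda$ for all $\xi,\eta$.

Fix $s\in(0,1)$. By (2.1), (2.3) and Jensen's inequality, for every $\xi$,
$$\|D(\xi)-(T_sD)(\xi)\|\le L(4R)^\alpha\,\mathbf E\,d^{\alpha/2}\le L(4R)^\alpha s^{\alpha/2}.$$
Consider
$$G(z):=F(z)-F(z+s)=\mathbf E_\xi\,\langle h_\xi,\,T_z(D-T_sD)(\xi)\rangle.$$
Theorem 2.3 gives $|G|\le K\Lambda s^{\alpha/2}$ on $S_\theta$, and (2.5) gives $|G|\le2\Lambda e^{-N/120}$ on $[1,\infty)$. We apply Lemma 2.4. Since $s^{-\alpha\omega/2}\le s^{-s}\le2$ and $\omega/120\ge s^\sigma/200$, it yields
$$|F(s)-F(2s)|\le4K\Lambda\,s^{\alpha/2}\exp(-Ns^\sigma/200).$$
Sum over $s=2^{-j}$, $j\ge1$, and add the inequality $|F(1)|\le\Lambda e^{-N/120}$. With $u_j:=2^{-j}N^{1/\sigma}$, we get
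$$1=F(0)\le4K\Lambda\,N^{-\alpha/(2\sigma)}\sum_{j\ge0}u_j^{\alpha/2}\exp(-u_j^\sigma/200).$$
The $u_j$ form a geometric progression of ratio $1/2$, so the last sum is bounded in terms of $\alpha$ and $\sigma$ alone. As $\alpha/(2\sigma)=\alpha\theta/\pi$, the lemma follows. $\square$

We can now state the main result.

**Theorem 2.6.** *Let $Y$ be a B-convex perturbation space on an infinite-dimensional Banach space $X$.*

(1) *Suppose that every member of $Y$ is Hölder along rays. Then there are $\rho>0$ and a bounded Hölder function $f:X\to\mathbf R$ such that $(X,f+g)$ has no solution whenever $g\in Y$, $\|g\|_Y\le1$ and $\operatorname{diam}(\operatorname{supp}g)<\rho$. If all members of $Y$ are Lipschitz, then $\rho$ may be prescribed arbitrarily and $f$ may be taken Lipschitz.*

(2) *Suppose that $Y$ is stable under translations, which need not preserve the norm. Then $Y$ contains no bump.*

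*Remark 2.7.* Part (1) and Proposition 2.1 give Proposition 1.3. Part (2) gives the "only if" part of Proposition 1.4. The lower bound in Proposition 1.5 is Lemma 2.5 with $R=L=\alpha=K=1$ and $\theta=\pi/2$.

*Proof of Theorem 2.6.* (1) Take $B$, $L$ and $\alpha$ from Lemma 2.2(1). By Riesz's lemma, there are $\rho>0$ and points $z_1,z_2,\dots$ at mutual distances greater than $6\rho$ such that $\overline B(z_k,3\rho)\subset B$. If all members of $Y$ are Lipschitz, the uniform boundedness principle gives (2.1) on all of $X$ with $\alpha=1$, and then any $\rho$ will do. Put
$$W:=\{g\in Y:\|g\|_Y\le1,\ \operatorname{diam}(\operatorname{supp}g)<\rho\},\qquad m(x):=\sup_{g\in W}|g(x)|.$$

We claim that $m$ has infimum zero on each ball $\overline B(z_k,2\rho)$. Otherwise $m>1/M$ on one of them, for some $M>0$. For each $x$ in that ball choose $g\in W$ with $|g(x)|>1/M$. The function $g/g(x)$ equals $1$ at $x$, vanishes outside $B(x,\rho)$ and has norm at most $M$. Lemma 2.5 gives $ML\rho^\alpha\ge cN^{\alpha\theta/\pi}$ for every $N$, which is impossible.

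Hence we can choose $x_k\in\overline B(z_k,2\rho)$ with $m(x_k)<1/k$. The balls $B(x_k,\rho)$ are disjoint and contained in $B$. Let $L':=\max\{L,2\rho^{-\alpha}\}$ and
$$f(x):=\min\Big\{2,\ \inf_{k\ge1}\Big(\frac2k+L'\|x-x_k\|^\alpha\Big)\Big\}.$$
This function is bounded and Hölder of exponent $\alpha$.

Let $g\in W$ and $x\in X$. If $f(x)=2$, then $(f+g)(x)\ge1$. If $f(x)<2$, then $x$ belongs to exactly one ball $B(x_k,\rho)$, and $f(x)=2/k+L'\|x-x_k\|^\alpha$. By (2.1),
$$(f+g)(x)\ge\frac2k+L'\|x-x_k\|^\alpha-m(x_k)-L\|x-x_k\|^\alpha>\frac1k.$$
Thus $f+g>0$ everywhere. On the other hand, $(f+g)(x_k)\le3/k$ for all $k$. The infimum is therefore zero, and it is not attained.

(2) Suppose that $b\in Y$ is a bump. After a translation and multiplication by a scalar, $b(0)=1$ and $\operatorname{supp}b\subset B(0,R)$ for some $R$. For each $N$, let $F_N$ be the function (2.4) with $x_0=0$ and $h_\xi:=b(\cdot-x_\xi)$.

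By Lemma 2.2(2), $\|h_\xi\|_{Z^*}\le M$ with $M$ independent of $\xi$ and $N$. Thus $|F_N|\le KM$ on $S_\theta$. By (2.5), $|F_N|\le\|b\|_\infty e^{-N/120}$ on $[1,\infty)$. Lemma 2.4 shows that
$$\lim_{N\to\infty}F_N(s)=0\qquad\text{for every }s\in(0,1).\tag{2.6}$$

Now choose $\varepsilon>0$ with $b\ge3/4$ on $B(0,\varepsilon)$. At time $s$, (2.3) and Markov's inequality give $\mathbf P(\|x_\eta-x_\xi\|\ge\varepsilon)\le8R^2s/\varepsilon^2$. Consequently,
$$F_N(s)=\mathbf E\,b(x_\eta-x_\xi)\ge\frac34-(1+\|b\|_\infty)\frac{8R^2s}{\varepsilon^2}$$
for every $N$. For small $s$ this contradicts (2.6). $\square$

## 3. EXAMPLES

*End of the proofs of Propositions 1.4 and 1.5.* It suffices to construct the space promised in Proposition 1.5. For $\psi_0(x):=(1-\|x\|)_+$ on $\mathbf R^N$, integration in polar coordinates gives
$$\|\nabla\psi_0\|_2^2/\|\psi_0\|_2^2=(N+1)(N+2)/2.$$
By dilating, mollifying and normalizing, we obtain a smooth radial $\psi\ge0$, supported in $B(0,1/5)$, with $\|\psi\|_2=1$ and $\|\nabla\psi\|_2\le C_1N$. Here $C_1$ is an absolute constant.

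Let $w_0(y)$ be the probability density proportional to $(1+\lambda\|y\|^2)^{-N-1}$, with $\lambda$ so large that its second moment is at most $1$. Using the unitary Fourier transform, put $w:=(|\widehat\psi|^2+w_0)/2$. This is a radial probability density. So for every unit vector $v$,
$$\int\langle v,y\rangle^2w(y)\,dy=\frac1N\int\|y\|^2w(y)\,dy\le A^2,\qquad A:=(C_1+1)\sqrt N.$$
Let $Y$ consist of the real-valued functions of the form
$$g(x)=\int e^{i\langle x,y\rangle}u(y)w(y)\,dy,\qquad u\in L_2(w),$$
with $\|g\|_Y:=A\|u\|_{L_2(w)}$. The Cauchy–Schwarz inequality gives (a) and $\operatorname{Lip}(g)\le\|g\|_Y$. Translations act isometrically. Since $w$ is comparable to $w_0$, the space $Y$ is the Sobolev space $H^{N+1}(\mathbf R^N)$ with an equivalent norm, and so it is stable under dilations.

The function $h:=\psi*\psi$ satisfies $0\le h\le1=h(0)$, and its support has diameter at most $4/5$. It corresponds to $u=|\widehat\psi|^2/w\le2$, so $\|h\|_Y\le2A$. Its translates and dilates give (b), with $M_1=2A$. $\square$

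*Proof of Proposition 1.6.* (1) For each $n$, take a locally finite continuous partition of unity $(p_{n,i})_i$ whose supports have diameters less than $1/(3n)$. The map
$$\Phi(x):=\big(2^{-n}\sqrt{p_{n,i}(x)}\big)_{n,i}$$
is continuous and takes values in the unit ball of a Hilbert space. The functions $\langle a,\Phi(\cdot)\rangle$, with the quotient norm, form a Hilbert perturbation space. Given $x$ and $n$, the function $h(y):=\sum_i\sqrt{p_{n,i}(x)p_{n,i}(y)}$ satisfies the requirements of (b) with $M_n=2^n$.

(2) Let $E$ be the Banach space of bounded Lipschitz $C^1$ functions on the Hilbert space $X$, normed by $\max\{\|g\|_\infty,\operatorname{Lip}(g)\}$. Put $b(x):=(1-\|x\|^2)_+^2$ and $\Gamma:=X\times(0,\infty)$. For $(u,r)\in\Gamma$, define
$$b_{u,r}(x):=\kappa(r)\,b\Big(\frac{x-u}r\Big),\qquad\kappa(r):=\tfrac14\min\{r,1/r\}^2.$$
Then $\|b_{u,r}\|_E\le\min\{r,1/r\}$, and the derivative of $b_{u,r}$ is $2$-Lipschitz. Translations permute this family. The dilation by $\lambda$ sends $b_{u,r}$ to a multiple of $b_{u/\lambda,r/\lambda}$, with coefficient at most $\max\{\lambda,1/\lambda\}^2$. Any perturbation space in which the family is bounded satisfies (b): take $h=b_{x,r}/\kappa(r)$ with $r=1/(3n)$.

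*The space $\ell_1(\Gamma)$.* The operator $Q:\ell_1(\Gamma)\to E$, $Qa:=\sum a_\gamma b_\gamma$, has norm at most $1$. It is enough to prove that $Q$ is injective, since its range, with the transported norm, then has all the required properties.

Suppose that $Qa=0$ and $a_{u,r}\ne0$. Regard each index as the center and radius of a sphere. Two distinct spheres meet in a nowhere dense subset of each, and $a$ has countable support. By Baire's theorem, the sphere $(u,r)$ contains a point $p$ lying on no other sphere from that support. Put $v:=(p-u)/r$ and
$$J_t(g):=t^{-1}\big(g'(p+tv)+g'(p-tv)-2g'(p)\big)(v).$$
We have $|J_t(b_\gamma)|\le4$ for all $\gamma$ and $t>0$. As $t\downarrow0$, $J_t(b_{u,r})\to-8\kappa(r)/r^2$. For every other $\gamma$ in the support of $a$, the function $b_\gamma$ is smooth near $p$, so $J_t(b_\gamma)\to0$. Dominated convergence gives $a_{u,r}=0$, a contradiction.

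*The reflexive space.* We use the familiar passage from weakly almost periodic functions to reflexive spaces (cf. [Me]). Recall Grothendieck's criterion: a set is relatively weakly compact if, for every $\varepsilon>0$, it lies within distance $\varepsilon$ of a weakly compact set. It shows that
$$E_0:=\{g\in E:\text{the translates of }g\text{ form a relatively weakly compact set}\}$$
is a closed subspace of $E$.

The Gaussians $q_k(x):=e^{-k\|x\|^2}$, $k\ge1$, belong to $E_0$. Indeed, they are positive definite [S], so $q_k(x-y)=\langle\Psi_k(x),\Psi_k(y)\rangle$ for a map $\Psi_k$ whose range spans a dense subspace of a Hilbert space $H_k$. We have $\|\Psi_k(x)\|=1$ and $\|\Psi_k(x)-\Psi_k(y)\|^2\le2k\|x-y\|^2$. Thus $a\mapsto\langle a,\Psi_k(\cdot)\rangle$ is a bounded operator from that dense subspace, and hence from $H_k$, into $E$. The image of the unit ball of $H_k$ is weakly compact and contains all translates of $q_k$.

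Next, $b(\cdot/r)=\varphi\circ q_1$, where $\varphi(t):=(1+r^{-2}\log t)_+^2$ belongs to $C^1[0,1]$ and vanishes at $0$. Approximating $\varphi$ in $C^1[0,1]$ by polynomials without constant term, we get $b_{0,r}\in E_0$. The map $r\mapsto b_{0,r}$ is norm continuous and tends to zero at both ends of $(0,\infty)$, so its range is totally bounded. Grothendieck's criterion now shows that $\{b_\gamma:\gamma\in\Gamma\}$ is relatively weakly compact. By Krein's theorem, its closed absolutely convex hull $V$ is weakly compact.

Let $\|\cdot\|_n$ be the gauge of $2^nV+2^{-n}B_E$, where $B_E$ is the unit ball of $E$. By [DFJP, Lemma 1],
$$Y:=\Big\{g\in E:\|g\|_Y^2:=\sum_{n\ge1}\|g\|_n^2<\infty\Big\}$$
is a reflexive Banach space, continuously included in $E$, whose unit ball contains $V$. Translations preserve $V$ and $B_E$, so they act isometrically on $Y$. Each dilation maps these two sets into multiples of themselves, so it preserves $Y$. Multiplying the norm by a constant, we obtain (a). $\square$

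*Remark 3.1.* Theorem 2.6 rules out condition (b) and local repair. It does not rule out the $\sigma$-porosity of the ill-posed problems, nor, in part (1), the presence of bumps without uniform bounds.

To see this, let $X=\ell_2$ and let $(\gamma_j)$ be dense in $\Gamma$. As in the proof of Proposition 1.6(1), form a Hilbert perturbation space $Y\subset E$ from the map
$$\Phi(x):=\tfrac12\big(\Psi_1(x),\,(2^{-j}b_{\gamma_j}(x))_j\big).$$
For every $x$, this space contains bumps of arbitrarily small support which do not vanish at $x$. It also contains all translates of $q_1$, with norms at most $2$.

The argument of [DR] works with these translates in place of bumps. Let $f$ be admissible, $g\in Y$, $r>0$ and $c_n:=1-e^{-1/(9n^2)}$. Choose $x$ minimizing $f+g$ to within $c_nr/16$, and subtract $\frac r4q_1(\cdot-x)$. After any further perturbation of norm less than $c_nr/16$, every minimizing sequence eventually lies in $B(x,1/(3n))$. This gives $\sigma$-porosity exactly as in [DR]. Yet by Theorem 2.6(1), $Y$ is not localizing.
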